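# The Limit of Active Learning in Trigonometric Polynomial Models with Random Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically optimal generalization error of a trigonometric polynomial model whose $\mu$ frequencies are drawn uniformly from a box of $K$ frequencies. The input dimension is fixed, $\log K=\mu^{o(1)}$, and $\mu/K\to\rho<1$. The $M$ sample points may be placed anywhere after the frequencies are known. If $M/\mu\to b\ge1$ and the noise is white with variance $\sigma^2$, the smallest least squares error converges in probability to
$$\sigma^2\max\Big\{\frac{1-\rho}{b-1},\ \frac1b\Big\}.$$
For sparse models ($\rho=0$) with an isotropic Gaussian prior and Gaussian noise, passive learning is asymptotically as good as every active learning method, at each fixed sampling ratio and signal-to-noise ratio. The mechanism is a law of large numbers for the spectrum of the information matrix that holds simultaneously for all designs.

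**Keywords:** active learning, generalization capability, trigonometric polynomial space, optimal design, random Fourier matrices, Marchenko–Pastur law.

## 1 Introduction

In supervised learning, a function is estimated from noisy values at finitely many sample points. In *active learning*, the learner chooses these points. Two questions are basic: how small can the generalization error be made, and how much is gained over *passive learning*, where the points are random?

Sugiyama and Ogawa [1] showed that least squares learning in a $\mu$-dimensional trigonometric model from $M$ examples has error at least $\sigma^2\mu/M$. Equality holds exactly when the sampling functions form a tight frame. They constructed such designs when the frequencies fill a box, and observed a very large gain over passive learning for $M$ near $\mu$. Their theorem does not give the optimal error when no tight frame is available.

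For general frequency sets, subset selection gives the upper bound $\sigma^2\mu/(M-\mu+1)$ [2][3]. The loss factor $M/(M-\mu+1)$ is necessary for specially constructed finite lists of candidate vectors [4]. In a trigonometric model, however, the learner has a whole torus of candidates. Related impossibility results concern frame bounds. Some spectra have no Riesz basis of exponentials [5], and the worst-case size of nearly tight frames is known up to constant factors [6][7]. These results do not determine the generalization error.

Another line of work fixes the design *before* drawing the frequencies. Random submatrices of the Fourier matrix have MANOVA spectra [8], and the corresponding noise amplification was conjectured to be optimal among fixed frames [9]. A determinant version of this problem is treated in [10]. Such results do not restrict an active learner, who sees the frequencies first.

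In this paper, we answer both questions for typical frequency sets, in fixed input dimension and for boxes of size up to $\exp(\mu^{o(1)})$. We find the limit of the optimal least squares error. For sparse models, we show that passive learning attains the optimal Bayes error asymptotically. The main step is to prove that choosing the design after seeing the model has a vanishing effect on the eigenvalue distribution.

Section 2 formulates the problem. Section 3 states the main results and explains their mechanism. Section 4 gives designs that attain the optimum. Appendix A contains a probabilistic tool, and Appendix B contains the remaining proofs.

## 2 Formulation of the design problem

This section defines the generalization measures and the class of models.

### 2.1 Generalization measures and learning methods

For $\Lambda\subset\mathbf Z^L$ with $|\Lambda|=\mu$, let $H_\Lambda$ be the space of functions on $\mathcal D=[-\pi,\pi]^L$ with orthonormal basis $\{e^{i\lambda\cdot x}\}_{\lambda\in\Lambda}$. A *design* is a list $X=(x_1,\dots,x_M)$ of points of $\mathcal D$, with repetitions allowed. Identifying $f\in H_\Lambda$ with its coefficients, we observe
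$$y=Af+\epsilon,\qquad A=(e^{i\lambda\cdot x_m})_{m\le M,\ \lambda\in\Lambda},$$
where $\epsilon$ has mean zero and covariance $\sigma^2I$. For $z\ge0$, put
$$J_z(\Lambda,X)=\operatorname{tr}(A^*A+\mu zI)^{-1},\qquad J_z^*(\Lambda,M)=\min_XJ_z(\Lambda,X),\tag{1}$$
with $J_0=\infty$ when $A^*A$ is singular.

The unbiased least squares estimate has error $\mathrm E\|\hat f-f\|^2=\sigma^2J_0$, and by [1],
$$J_0\ge\mu/M.\tag{2}$$
For $z>0$, give the coefficients of $f$ independent circular Gaussian priors of variance $\sigma^2/(\mu z)$. The signal-to-noise ratio is then $1/z$, and the ridge estimate $(A^*A+\mu zI)^{-1}A^*y$ has error $\sigma^2J_z$.

The following standard fact shows that Eq.(1) also covers sequential designs and nonlinear learning methods.

**Proposition 1** *Let the noise be independent circular Gaussian. Consider all procedures that choose each of $M$ points using the earlier observations and then output any estimate. Their smallest Bayes error under the above prior is $\sigma^2J_z^*$. Their smallest worst-case error over $f\in H_\Lambda$ is $\sigma^2J_0^*$.*

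### 2.2 Typical models

Let
$$\Omega=\prod_{l=1}^L\{-N_l,\dots,N_l\},\qquad K_l=2N_l+1,\qquad K=|\Omega|.$$
We draw $\Lambda$ uniformly from the $\mu$-element subsets of $\Omega$. The dimension $L$ is fixed, and as $\mu\to\infty$ we assume
$$p:=\frac\mu K\to\rho\in[0,1),\qquad \beta:=\frac M\mu\to b\in(0,\infty),\tag{3}$$
$$\log K=\mu^{o(1)}.\tag{4}$$
Condition (4) allows $K$ to be proportional to $\mu$, polynomial in $\mu$, or quasi-polynomial in $\mu$.

We also use a *Bernoulli set* $S\subset\Omega$, which contains each frequency independently with probability $p$. In $J_z(S,X)$, the regularization remains $\mu z$.

## 3 Optimal generalization in typical models

We first give the optimal values and then the principle behind them.

### 3.1 Value of the optimal generalization error

**Theorem 1** *Assume (3) and (4) with $b\ge1$. Then, in probability,*
$$J_0^*(\Lambda,M)\to\max\Big\{\frac{1-\rho}{b-1},\ \frac1b\Big\},\tag{5}$$
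*where the limit is $\infty$ for $b=1$.*

The first term is the larger one exactly when $b\rho<1$. Thus a typical model approaches the bound (2) only when there are asymptotically enough examples to learn the whole box. For $\rho=0$, reaching a fixed error $\varepsilon\sigma^2$ takes $(1+o(1))\mu$ more examples than (2) suggests. At $M=\mu$, the error diverges for every design, whereas a full box has optimal error $\sigma^2$.

The worst-case constant over all trigonometric models follows.

**Corollary 1** *For fixed $L$, as $\mu\to\infty$ and $M/\mu\to b>1$,*
$$\sup_{\Lambda\subset\mathbf Z^L,\ |\Lambda|=\mu}J_0^*(\Lambda,M)\to\frac1{b-1}.$$

We next compare active and passive learning.

**Theorem 2** *Assume (3) and (4) with $\rho=0$, and fix $z>0$. Let $X_{\rm pas}$ consist of $M$ independent uniform points, independent of $\Lambda$. Then both $J_z^*(\Lambda,M)$ and $J_z(\Lambda,X_{\rm pas})$ converge in probability to*
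$$\frac{\sqrt{(b-1+z)^2+4z}-(b-1+z)}{2z}.\tag{6}$$

By Proposition 1, no sequential strategy improves on this limit under the Gaussian prior and Gaussian noise.

The D-optimal value can be determined as well.

**Theorem 3** *Assume (3), (4) and $\mu\le M\le K$. Put $d_\mu=K^\mu\binom M\mu/\binom K\mu$. Then, in probability,*
$$\Big(\max_X\det(A^*A)\big/d_\mu\Big)^{1/\mu}\to1.$$

For example, if $M=\mu$ and $\rho=0$, the largest value of $|\det A|^{2/\mu}$ is asymptotic to $\mu/e$. Hadamard's bound is $\mu$.

### 3.2 Mechanism that limits active learning

For a probability measure $\nu$ on $\mathcal D$, define the information matrix
$$T_{\nu,\Lambda}=\Big(\int e^{i(\lambda'-\lambda)\cdot x}\,d\nu(x)\Big)_{\lambda,\lambda'\in\Lambda}.$$
If $\nu$ is the empirical measure of $X$, then $A^*A=MT_{\nu,\Lambda}$.

**Theorem 4** *Let $L$ be fixed, let $\mu\to\infty$, and assume (4). Let $g$ be continuous on $[0,\infty)$ with $g(t)=o(t)$ at infinity. Then, in probability,*
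$$\sup_\nu\frac1\mu\Big|\operatorname{tr}g(T_{\nu,\Lambda})-\mathrm E\operatorname{tr}g(T_{\nu,\Lambda})\Big|\to0.\tag{7}$$
*The supremum is over all probability measures, and the expectation is over $\Lambda$ with $\nu$ fixed.*

By Bochner's theorem, this is a spectral law of large numbers that is uniform over all stationary positive semidefinite kernels on $\mathbf Z^L$ with unit diagonal. It reduces the lower bounds in Theorems 1 and 2 to a bound for a fixed design, of the kind conjectured in [9]. We prove the form that we need.

**Lemma 1** *Let $p<1$ and $z>0$. For every fixed design $X$, the number $w=\mathrm EJ_z(S,X)$ satisfies*
$$zw^2+(\beta-1+z)w\ge1-p.\tag{8}$$

For Haar unitary matrices, uniform spectral laws follow from very strong concentration and a union bound [11]. That route is closed here. When $\mu<M\le K/2$, even the designs on a $K$-point grid outnumber the models.

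Instead, we subsample each summation index in a spectral moment independently. This preserves the moment on average and leaves few enough possibilities for a union bound. The added variance is harmless if the lower powers of the Gram matrix map most columns of $A$ to vectors with no large coordinate. That property follows from the same subsampling argument, by induction on the power.

The subsampling is a form of Maurey's empirical method. Independent random perturbations of the arguments of a multilinear form also appear in Latała's entropy estimates [12].

## 4 Optimal design of sample points

We give designs that attain Eq.(5), and then examine Condition (4).

### 4.1 Designs attaining the optimum

Both constructions below are known. The first is the elimination rule of [2][3], applied to the grid of [1]. The second is a rank-one lattice.

**Proposition 2** *Let $\Lambda\subset\Omega$ be any set of $\mu$ frequencies.*

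1. *Let $\mu\le M\le K$. Start from the regular $K_1\times\dots\times K_L$ grid. Repeatedly delete the point whose removal increases $J_0$ least, until $M$ points remain. Then*
$$J_0\le\frac{\mu(K-\mu+1)}{K(M-\mu+1)}.$$
2. *Let $M\ge K$. The points $x_m=\frac{2\pi m}M(1,K_1,K_1K_2,\dots)$, taken modulo $2\pi$, give $J_0=\mu/M$.*

Under the assumptions of Theorem 1 with $b>1$ and $M\le K$, this greedy rule on a grid is therefore asymptotically globally optimal.

### 4.2 Extremely large frequency boxes

Some restriction on $K$ is necessary.

**Proposition 3** *If $K_1\ge\mu^{3\mu}$, $M\ge\mu$ and $M/\mu\to b<\infty$, then $J_0^*(\Lambda,M)\to1/b$ in probability.*

## 5 Conclusion

For typical trigonometric models satisfying (3) and (4), we found the asymptotically optimal least squares error and determinant. For sparse models, we also found the optimal Bayes error and showed that passive learning attains it. The lower bounds all come from one spectral law that is uniform over designs.

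We have not determined the optimal Bayes error for $\rho>0$, where we prove only the lower bound (9) below. Growing input dimension and the range of $K$ between Condition (4) and Proposition 3 are also not covered.

## A Deviation of a selected function

The following lemma is a version, with a random revealing order, of the Efron–Stein PAC-Bayesian inequality of Kuzborskij and Szepesvári [13].

Let $\{\Phi_\theta\}_{\theta\in\Theta}$ be a finite family of complex functions of a subset of $\Omega$. Put
$$\bar\Phi_\theta=\mathrm E\Phi_\theta(S),\qquad \Delta_\lambda\Phi(S)=\Phi(S\cup\{\lambda\})-\Phi(S\setminus\{\lambda\}).$$
Let $\hat\theta$ be a random index that may depend on $S$. Take a Bernoulli set $S'$ and uniform variables $\tau_\lambda\in[0,1]$, independent of each other and of $(S,\hat\theta)$. Define
$$S_t=\{\lambda\in S:\tau_\lambda<t\}\cup\{\lambda\in S':\tau_\lambda\ge t\}.$$
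For each $t$, this is again a Bernoulli set.

**Lemma 2** *We have $\mathrm E|\Phi_{\hat\theta}(S)-\bar\Phi_{\hat\theta}|\le2\sqrt{V\log(4|\Theta|)}$, where*
$$V=\int_0^1\mathrm E\sum_{\lambda\in S\cup S'}|\Delta_\lambda\Phi_{\hat\theta}(S_t)|^2\,dt.$$

*Proof.* First let the functions be real. Let $\xi_\lambda,\xi'_\lambda$ be the indicators of $S,S'$, and let $\mathrm E'$ average over $S'$. Fix $\theta$ and $\tau$, and reveal the $\xi_\lambda$ in increasing order of $\tau_\lambda$. This gives
$$Y_\theta:=\Phi_\theta(S)-\bar\Phi_\theta=\sum_\lambda(\xi_\lambda-p)a_\lambda,\qquad a_\lambda=\mathrm E'\Delta_\lambda\Phi_\theta(S_{\tau_\lambda}),$$
where $a_\lambda$ depends only on earlier indicators.

For $y>0$, the variable $W=ya_\lambda(\xi_\lambda-\xi'_\lambda)$ is symmetric given these indicators. Conditionally on them, Jensen's inequality gives
$$\mathrm E\exp\big(\mathrm E'[W-W^2/2]\big)\le\mathrm E\big[e^{-W^2/2}\cosh W\big]\le1.$$
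Hence $\mathrm E\exp(yY_\theta-y^2V_\theta/2)\le1$, where $V_\theta=\sum_\lambda a_\lambda^2\,\mathrm E'(\xi_\lambda-\xi'_\lambda)^2$. Summing over $\theta$ and using Jensen's inequality again yields
$$y\,\mathrm EY_{\hat\theta}\le\log|\Theta|+y^2\,\mathrm EV_{\hat\theta}/2.$$

The quantity $\Delta_\lambda\Phi_\theta(S_t)$ involves neither $\xi'_\lambda$ nor $\tau_\lambda$. Bounding $a_\lambda^2$ by $\mathrm E'|\Delta_\lambda\Phi_\theta(S_{\tau_\lambda})|^2$ and integrating over $\tau_\lambda$ therefore gives $\mathrm EV_{\hat\theta}\le V$. Optimizing $y$, we obtain $\mathrm EY_{\hat\theta}\le\sqrt{2V\log|\Theta|}$.

In general, apply this to the family $\operatorname{Re}(\omega\Phi_\theta)$ with $\omega^4=1$, and use $|\zeta|\le\sqrt2\max_\omega\operatorname{Re}(\omega\zeta)$. ■

## B Proofs of theorems and lemmas

Sections B.2–B.4 use results proved independently in B.5–B.7.

### B.1 Proposition 1

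The factors of the likelihood that describe the choice of points do not depend on $f$. The posterior is therefore Gaussian with covariance $\sigma^2(A^*A+\mu zI)^{-1}$, where $A$ belongs to the realized design. Hence the Bayes error is at least $\sigma^2J_z^*$. An optimal fixed design attains this value.

The worst-case error is at least every Bayes error. As $z\downarrow0$, the continuous functions $J_z$ increase to $J_0$ on the compact set $\mathcal D^M$, so $J_z^*\uparrow J_0^*$. Least squares attains $\sigma^2J_0^*$ whenever it is finite. ■

### B.2 Theorem 1 and Corollary 1

Fix $z>0$, and let $w_z$ be the positive root of $zw^2+(b-1+z)w=1-\rho$.

For the empirical measure $\nu$ of $X$, we have $J_z=\mu^{-1}\operatorname{tr}(\beta T_{\nu,\Lambda}+zI)^{-1}$. Also, $(\beta t+z)^{-1}\to(bt+z)^{-1}$ uniformly in $t\ge0$. Theorem 4 thus gives, in probability,
$$\sup_X|J_z(\Lambda,X)-\mathrm EJ_z(\Lambda,X)|\to0.$$
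By the coupling in Step 1(a) of B.5, $\mathrm EJ_z(\Lambda,X)-\mathrm EJ_z(S,X)=O(\mu^{-1/2})$ uniformly in $X$. Lemma 1 now shows that, for every $\varepsilon>0$,
$$\Pr\big(J_z^*(\Lambda,M)\ge w_z-\varepsilon\big)\to1.\tag{9}$$

We have $J_0^*\ge J_z^*$, and for $b\ge1$ we have $w_z\to(1-\rho)/(b-1)$ as $z\downarrow0$. Together with Eq.(2), this proves the lower bound in Eq.(5). Proposition 2 gives the upper bound.

For Corollary 1, every $\Lambda$ lies in a box with $K\ge M$, so $J_0^*\le\mu/(M-\mu+1)$. Theorem 1 with $K$ of order $\mu^2$ gives the matching lower bound. ■

### B.3 Theorem 2

For $\rho=0$, the number (6) is $w_z$. By Eq.(9), it suffices to prove the assertion about $X_{\rm pas}$. We use the usual quadratic form argument for the Marchenko–Pastur law [14].

Let $R=\max_{a\ne0}|\Lambda\cap(\Lambda+a)|$. We first show that $R/\mu\to0$ in probability. List $\Lambda$ in random order and put $a=\lambda_1-\lambda_2$. Each later element differs by $\pm a$ from an earlier one with conditional probability at most $\delta=2\mu/(K-\mu)\to0$. It creates at most two pairs with difference $a$. By exchangeability and a union bound,
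$$\Pr(R\ge1+2\varepsilon\mu)\le\mu^22^\mu\delta^{\varepsilon\mu}\to0.$$

Now condition on $\Lambda$. Let $v_m^*$ be the rows of $A/\sqrt\mu$. Put $G=(\sum_mv_mv_m^*+zI)^{-1}$, and let $G_m$ be the same matrix with $v_m$ omitted. Write $J=\mu^{-1}\operatorname{tr}G=J_z(\Lambda,X_{\rm pas})$ and $\gamma_m=v_m^*G_mv_m$. The Sherman–Morrison formula gives
$$1-zJ=\frac1\mu\sum_m\frac{\gamma_m}{1+\gamma_m}.$$
Given $G_m$, the mean of $\gamma_m$ is $\mu^{-1}\operatorname{tr}G_m$, which is within $1/(\mu z)$ of $J$. Its variance is
$$\frac1{\mu^2}\sum_{a\ne0}\Big|\sum_{\lambda-\lambda'=a}G_m(\lambda,\lambda')\Big|^2\le\frac R{\mu z^2}.$$
Hence $1-zJ-bJ/(1+J)\to0$ in probability. This function of $J$ has derivative at most $-z$ and vanishes at $w_z$. Thus $J\to w_z$. ■

### B.4 Theorem 3

The full grid has $A^*A=KI$. By the Cauchy–Binet formula, the mean of $\det(A^*A)$ over its $M$-point subsets is $d_\mu$. This proves the lower bound.

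For the upper bound, we first average over models, as in [10]. Fix $X$, and let $Q$ be the matrix $A^*A$ for the whole box. It has trace $KM$ and rank at most $M$. By Maclaurin's inequality, its principal minors of order $k$ sum to at most $\binom MkK^k$.

Put $d_k=K^k\binom Mk/\binom Kk$. Since $d_{k+1}/d_k\ge M-k\ge\mu-k$, we have $d_{\mu-j}\le d_\mu/j!$. Therefore
$$\mathrm E\det(A^*A+\mu zI)\le\sum_{j=0}^\mu\binom\mu j(\mu z)^jd_{\mu-j}\le d_\mu\sum_{j\ge0}\frac{(\mu^2z)^j}{(j!)^2}\le d_\mu e^{2\mu\sqrt z}.$$
Apply Jensen's inequality and Theorem 4 with $g(t)=\log(bt+z)$, noting that $\log(\beta t+z)\to g(t)$ uniformly. With probability tending to one,
$$\frac1\mu\log\max_X\det(A^*A)\le\frac1\mu\log d_\mu+3\sqrt z.$$
Since $z>0$ is arbitrary, the theorem follows. ■

### B.5 Theorem 4

**Step 1: Reduction to lists on a grid.** Since $\operatorname{tr}T_{\nu,\Lambda}=\mu$, changing $g$ by at most $\varepsilon(1+t)$ changes the left side of Eq.(7) by at most $4\varepsilon$. We may thus assume that $g(0)=0$ and that $g'$ is continuous with compact support. Lidskii's inequality and eigenvalue interlacing give
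$$|\operatorname{tr}g(P)-\operatorname{tr}g(Q)|\le C_g\min\{\|P-Q\|_1,\ \operatorname{rank}(P-Q)\}\tag{10}$$
for positive semidefinite $P,Q$, where $\|\cdot\|_1$ is the trace norm.

Fix an integer $h\ge2$. Let $\Gamma$ be the group of points whose $l$-th coordinate lies in $\frac{2\pi}{hK_l}\mathbf Z$ modulo $2\pi$, so that $|\Gamma|=h^LK$. We make four replacements.

(a) Replace $\Lambda$ by $S$. Taking both as initial segments of one random ordering gives $\mathrm E|S\triangle\Lambda|\le\sqrt\mu$. After padding with zeros, the matrices differ in rank at most $2|S\triangle\Lambda|$.

(b) Replace $\nu$ by the empirical measure $\hat\nu$ of $h\mu$ independent points drawn from $\nu$, and average over these points. Each matrix entry has variance at most $1/(h\mu)$. Hence $\mathrm E_{\hat\nu}\|T_{\hat\nu,S}-T_{\nu,S}\|_1\le|S|^{3/2}/\sqrt{h\mu}$ for every $S$.

(c) Round the points to $\Gamma$. Each $e^{i\lambda\cdot x}$ changes by at most $\pi L/(2h)$, so the change in trace norm is at most $\pi L|S|/h$.

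(d) Delete all points that occur more than $h^2$ times, keeping the weights of the others. The change has rank at most $\mu/h$.

By Eq.(10), the total error in the supremum has mean $O(\mu^{-1/2}+h^{-1/2})$, with a constant independent of $h$.

Call $X=(x_1,\dots,x_n)$ *admissible* if $1\le n\le h\mu$, its points lie in $\Gamma$, and each occurs at most $h^2$ times. Put
$$u_\lambda=\mu^{-1/2}(e^{i\lambda\cdot x_m})_{m\le n},\qquad B=B_{X,S}=\sum_{\lambda\in S}u_\lambda u_\lambda^*.$$
The matrix left after (d) is zero or has the same nonzero eigenvalues as $B/h$. It suffices to show, for fixed $h$, that in probability
$$\max_{X\text{ admissible}}\mu^{-1}\big|\operatorname{tr}g(B/h)-\mathrm E\operatorname{tr}g(B/h)\big|\to0.\tag{11}$$

Below, constants $C$ may depend on $L$, $h$ and the moment order $r$. We write $P\lesssim Q$ for $P\le C(\log K)^CQ$. By Condition (4), the suppressed factor is $\mu^{o(1)}$.

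**Step 2: A uniform norm bound.** Let $\kappa=C\log^3K$ with $C=C(L,h)$ large. Call $S$ *good* if $|S|\le\kappa\mu$ and $\|B_{X,S}\|\le\kappa$ for every admissible $X$. We claim that, for large $\mu$,
$$\Pr(S\text{ is not good})\le e^{-\log^2K}.\tag{12}$$
This is a weak restricted isometry estimate, and we use the methods of [15][16].

For a unit vector $a$, let $\psi(\lambda)=\sum_ma_me^{i\lambda\cdot x_m}$. Parseval's identity on $\Gamma$ gives
$$p\sum_{\lambda\in\Omega}|\psi(\lambda)|^2\le h^{L+2}\mu,\qquad\text{so that}\qquad\|\mathrm EB\|\le h^{L+2}.\tag{13}$$
Moreover, $|\psi|\le\sqrt{h\mu}$, and $\psi$ is a convex combination of the functions $\sqrt{2h\mu}\,\omega e^{i\lambda\cdot x}$ with $\omega^4=1$ and $x\in\Gamma$.

Fix $t\in\{1,2,4,\dots\}$ with $t\le\sqrt{h\mu}$. By Hoeffding's inequality, some average $\tilde\psi$ of $\lceil C\mu t^{-2}\log K\rceil$ such functions is within $t/4$ of $\psi$ throughout $\Omega$. The set $U=\{|\tilde\psi|>3t/4\}$ contains $\{|\psi|>t\}$ and is contained in $\{|\psi|>t/2\}$. By Eq.(13), $p|U|\le C\mu t^{-2}$.

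As $X$ and $a$ vary, there are at most $\exp(C\mu t^{-2}\log^2K)$ such sets $U$. Each satisfies $\Pr(|S\cap U|\ge v)\le e^{2p|U|-v}$. Take a union bound over these sets and over $t$, and treat $U=\Omega$ in the same way. With the probability required in Eq.(12), we have $|S|\le C\mu\log^2K$ and
$$|\{\lambda\in S:|\psi(\lambda)|>t\}|\le C\mu t^{-2}\log^2K\quad\text{for all }X,a,t.$$
Summing the inequality $|\psi|^2\le1+\sum_t4t^2\mathbf 1_{\{|\psi|>t\}}$ over $S$ proves the claim.

**Step 3: The mean of a power.** For admissible $X$ and $r\ge1$, we claim
$$\max_{m_r}\sum_{m_0}\big|\mathrm E[B^r](m_0,m_r)\big|\lesssim1.\tag{14}$$

Let $\phi(x)=K^{-1}\sum_{\lambda\in\Omega}e^{i\lambda\cdot x}$. At $2\pi j/(hK_l)$ with $|j|\le hK_l/2$, its $l$-th Dirichlet factor has modulus at most $\min\{1,h/(2|j|)\}$. Hence
$$\sum_m|\phi(x_m+y)|\lesssim1\quad\text{for all }y\in\Gamma.\tag{15}$$

The $j$-th cumulant $c_j$ of a Bernoulli variable of mean $p$ satisfies $|c_j|K\le C\mu$ for $j\le r$. The moment–cumulant formula gives
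$$\mathrm E[B^r](m_0,m_r)=\mu^{-r}\sum_{\mathcal P}\sum_{m_1,\dots,m_{r-1}}\prod_{I\in\mathcal P}c_{|I|}K\,\phi\Big(\sum_{j\in I}(x_{m_{j-1}}-x_{m_j})\Big),$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,r\}$.

Take absolute values and sum over $m_0,m_1,\dots,m_{r-1}$ in this order. When we reach $m_{j-1}$, only factors whose blocks have minimum at least $j$ remain. If a block has minimum $j$, then only its factor involves $m_{j-1}$. By Eq.(15), the sum removes this factor and contributes $\lesssim\mu$. Otherwise no factor involves $m_{j-1}$, and the sum contributes $n\le h\mu$. The $r$ sums thus cancel $\mu^{-r}$, which proves Eq.(14).

**Step 4: Detecting large coordinates.** A *test matrix* for $X$ is an $n\times n$ matrix $Z$ with $\|Z\|\le\kappa$ whose $m$-th row is $\omega_mu_{\lambda_m}^*$, where $\omega_m\in\{0,\pm1,\pm i\}$ and $\lambda_m\in\Omega$. Define
$$D_r(S)=\max_{X,Z}|\operatorname{tr}(ZB_{X,S}^r)|.$$
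The entries of $Z$ have modulus at most $\mu^{-1/2}$. With Eq.(14), this gives
$$D_0\le h\sqrt\mu,\qquad|\mathrm E\operatorname{tr}(ZB^r)|\lesssim\sqrt\mu\quad\text{for each fixed }X,Z.\tag{16}$$

Let $U$ and $U'$ be good sets, let $B=B_{X,U}$, and let $0\le a\le r$ and $\eta>0$. We claim
$$\sum_{\lambda\in U'}\|B^au_\lambda\|_\infty^2\lesssim\mu\eta^2+D_a(U)/\eta.\tag{17}$$

The terms with $\|B^au_\lambda\|_\infty\le\eta$ contribute at most $\kappa\mu\eta^2$. Assign every other $\lambda$ to a coordinate where its maximum is attained, and let $I$ be the set of coordinates used. Each $m\in I$ contributes at most
$$\sum_{\lambda\in U'}|(B^au_\lambda)_m|^2=(B^aB_{X,U'}B^a)(m,m)\le\kappa^{2a+1}.$$

For each $m\in I$, choose one frequency $\lambda_m$ assigned to it. Choose $\omega_m$ so that $\operatorname{Re}(\omega_mu_{\lambda_m}^*B^ae_m)\ge\eta/\sqrt2$, where $e_m$ is the $m$-th standard basis vector. Put $\omega_m=0$ outside $I$. The chosen frequencies are distinct, so $Z^*Z\preceq B_{X,U'}$ and $Z$ is a test matrix. Thus $|I|\eta/\sqrt2\le D_a(U)$, which proves Eq.(17).

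**Step 5: Induction on the power.** We show that for every $r\ge0$ there is $\delta_r>0$ such that
$$\mathrm ED_r(S)+\mathrm E\max_X|\operatorname{tr}B^r-\mathrm E\operatorname{tr}B^r|=O(\mu^{1-\delta_r}).\tag{18}$$
The case $r=0$ follows from Eq.(16). Let $r\ge1$, and choose $c\in(0,1/6]$ such that $\mathrm ED_a=O(\mu^{1-3c})$ for all $a<r$. Put
$$s=\lceil\mu^{1-2c/(r+1)}\rceil.$$

*Subsampling.* As a function of $S$, choose $(X,Z)$ maximizing $|\operatorname{tr}(ZB^r)-\mathrm E\operatorname{tr}(ZB^r)|$. Given this choice, draw independent diagonal matrices $F_0,\dots,F_r$, which we call *masks*. Each has the form
$$F=\frac ns\sum_{j=1}^se_{m_j}e_{m_j}^*$$
with independent uniform indices $m_j$. Thus $\mathrm EF=I$, and the diagonal of $F$ has covariance at most $(n/s)I$. For $U\subset\Omega$, define
$$\Phi_{\hat\theta}(U)=\operatorname{tr}(F_0Z\,F_1B_{X,U}\cdots F_rB_{X,U}).$$

Here $\hat\theta$ records $n$ and the triples $(x_m,\lambda_m,\omega_m)$ of the $(r+1)s$ sampled indices. These data determine the function, since each entry of $Z$ or $B_{X,U}$ depends only on $U$ and the triples of its two indices. Hence $\hat\theta$ lies in a fixed set $\Theta$ with $\log(4|\Theta|)\lesssim s$.

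For every $U$, averaging over the masks recovers $\operatorname{tr}(ZB_{X,U}^r)$. Jensen's inequality and Lemma 2 give
$$\mathrm E\max_{X,Z}|\operatorname{tr}(ZB^r)-\mathrm E\operatorname{tr}(ZB^r)|\lesssim\sqrt{sV}.\tag{19}$$

*Estimating $V$.* Condition on $S,S',\tau$, and suppose that $S,S',S_t$ are good. Write $B=B_{X,S_t}$ and
$$\varepsilon_\lambda=\max_{0\le a<r}\|B^au_\lambda\|_\infty^2\lesssim1.$$
Changing the membership of $\lambda$ replaces $B$ by $B\pm u_\lambda u_\lambda^*$. Therefore $\Delta_\lambda\Phi_{\hat\theta}(S_t)$ is a signed sum of $2^r-1$ products of scalars of the form
$$u_\lambda^*F^{(1)}W_1F^{(2)}\cdots W_{j-1}F^{(j)}u_\lambda,\qquad W_i\in\{B,Z\}.\tag{20}$$
In each product, every mask occurs exactly once, so the scalars are independent. Each scalar contains $Z$ at most once and $B$ at most $r-1$ times.

Expand (20) by writing each mask as $I+(F-I)$. The term without centered masks is $\lesssim1$. By independence and the covariance bound, a term with $k\ge1$ centered masks has second moment at most
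$$\Big(\frac ns\Big)^k\sum_{m_1,\dots,m_k}|y_{m_1}|^2|Q_1(m_1,m_2)|^2\cdots|Q_{k-1}(m_{k-1},m_k)|^2|y'_{m_k}|^2.\tag{21}$$
Here the $Q_i$ are the products between consecutive centered masks, and $y^*$ and $y'$ are the two end pieces. All have norm $\lesssim1$.

At least one end piece does not contain $Z$, so one of $y,y'$ equals $B^au_\lambda$ with $a<r$. Bound its squared coordinates by $\varepsilon_\lambda$ and sum the indices starting from that end. Every row and column of $Q_i$ has Euclidean norm at most $\|Q_i\|$, so (21) is $\lesssim(\mu/s)^k\varepsilon_\lambda$.

Thus (20) has second moment $\lesssim1+(\mu/s)^j\varepsilon_\lambda$. Multiplying over the independent scalars gives
$$\mathrm E_F|\Delta_\lambda\Phi_{\hat\theta}(S_t)|^2\lesssim1+(\mu/s)^{r+1}\varepsilon_\lambda\le1+\mu^{2c}\varepsilon_\lambda.$$
Sum over $S\cup S'$, and use Eq.(17) with $U=S_t$, with $U'=S$ or $S'$, and with $\eta=\mu^{-c}$. The good sets contribute to $V$ an amount
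$$\lesssim\mu+\mu^{2c}\Big(\mu^{1-2c}+\mu^c\sum_{a<r}\mathrm ED_a\Big)\lesssim\mu.$$

If one of the three sets is not good, the sum defining $V$ is still bounded by a fixed power of $\mu+|S|+|S'|$. By Eq.(12), $K\ge\mu$ and the Cauchy–Schwarz inequality, this event contributes $o(1)$. Hence $V\lesssim\mu$.

*Closing the induction.* The right side of Eq.(19) is now $\lesssim\mu^{1-c/(r+1)}$. With Eq.(16), this bounds $\mathrm ED_r$. The same argument with the factor $F_0Z$ omitted bounds the second term of Eq.(18). By Condition (4), Eq.(18) holds with $\delta_r=c/(2r+2)$.

**Step 6: From moments to $g$.** For independent Hermitian random matrices $Y_k$, we have [17, Lemma 3.4]
$$\mathrm E\operatorname{tr}\exp\Big(\sum_kY_k\Big)\le\operatorname{tr}\exp\Big(\sum_k\log\mathrm Ee^{Y_k}\Big).$$
Since $\|u_\lambda\|^2\le h$, we have $\log\mathrm E\exp(\mathbf 1_{\{\lambda\in S\}}u_\lambda u_\lambda^*)\preceq pe^hu_\lambda u_\lambda^*$. With Eq.(13), this gives $\mathrm E\operatorname{tr}e^B\le C\mu$ for every admissible $X$.

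Suppose that Eq.(11) fails. By Eq.(18) and Markov's inequality, there is a subsequence of pairs $(X,S)$ along which the deviation in Eq.(11) stays bounded away from zero, while $\mu^{-1}(\operatorname{tr}B^r-\mathrm E\operatorname{tr}B^r)\to0$ for every $r$.

Let $\alpha$ put mass $1/\mu$ at each eigenvalue of $B$, and let $\bar\alpha$ be its mean with $X$ held fixed. Since $\int e^t\,d\bar\alpha\le C$, a further subsequence of $\bar\alpha$ converges weakly and in all moments. The limit has a finite exponential moment, so it is determined by its moments. The measures $\alpha$ have the same limiting moments, and hence the same weak limit. Since $g$ is bounded and continuous, this is a contradiction. ■

### B.6 Lemma 1

Define $u_\lambda$ and $B$ as in B.5 for the given design, so that $\|u_\lambda\|^2=\beta$. Keep these vectors fixed, and let the inclusion probability of $S$ be a variable $q\in[0,1)$. Put
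$$F(q,z)=\mathrm E_q\log\det(B+zI),\qquad\Psi(q,z)=F(q,z)-K\big[(1-q)\log(1-q)+q\big].$$

We first show that $\Psi$ is jointly concave. Let $R=(B+zI)^{-1}$, and define
$$\gamma_\lambda=u_\lambda^*(B_{X,S\setminus\{\lambda\}}+zI)^{-1}u_\lambda,\qquad H=\frac1{1-q}\sum_{\lambda\notin S}\frac{u_\lambda u_\lambda^*}{1+\gamma_\lambda}.$$
The determinant formulas for updates of rank one and two give
$$F_q=\sum_\lambda\mathrm E\log(1+\gamma_\lambda),\qquad F_{qz}=-\mathrm E\operatorname{tr}(RHR),\qquad F_{zz}=-\mathrm E\operatorname{tr}R^2,$$
$$F_{qq}=\frac1{(1-q)^2}\,\mathrm E\sum_{\substack{\lambda,\lambda'\notin S\\ \lambda\ne\lambda'}}\log\Big(1-\frac{|u_\lambda^*Ru_{\lambda'}|^2}{(1+\gamma_\lambda)(1+\gamma_{\lambda'})}\Big)\le-\mathrm E\operatorname{tr}(RHRH)+\frac K{1-q}.$$
In the last step, we used $\log(1-t)\le-t$ and restored the diagonal terms, each of which is at most one. The Hessian of $\Psi$ in a real direction $(a,a')$ is therefore at most
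$$-\mathrm E\operatorname{tr}\Big[\big(R^{1/2}(aH+a'I)R^{1/2}\big)^2\Big]\le0.$$

Now put
$$P=\Psi_z(p,z)=\mathrm E_p\operatorname{tr}R=\mu w+\frac{M-\mu}z,\qquad z_0=\frac MP.$$
Then $\Psi_z(0,z_0)=P$ as well. Monotonicity of the gradient of a concave function gives $\Psi_q(p,z)\le\Psi_q(0,z_0)$, that is,
$$F_q(p,z)+K\log(1-p)\le K\log(1+P/\mu).$$

For $\lambda\in S$, the corresponding diagonal entry of $(A^*A/\mu+zI)^{-1}$ is $1/(z(1+\gamma_\lambda))$. Since $\gamma_\lambda$ is independent of the event $\lambda\in S$, it follows that
$$zw=\frac1K\sum_\lambda\mathrm E\frac1{1+\gamma_\lambda}.$$
Jensen's inequality gives $F_q(p,z)\ge-K\log(zw)$. Hence $1-p\le zw(1+P/\mu)$, which is Eq.(8). ■

### B.7 Proposition 2

Let $A$ have $k>\mu$ rows $v_j^*$, and let $Q=A^*A$ be invertible. Deleting row $j$ increases $\operatorname{tr}Q^{-1}$ by
$$\frac{v_j^*Q^{-2}v_j}{1-v_j^*Q^{-1}v_j},$$
provided the denominator is positive. The numerators sum to $\operatorname{tr}Q^{-1}$. The denominators are nonnegative and sum to $k-\mu$. Some deletion therefore multiplies $J_0$ by at most $(k-\mu+1)/(k-\mu)$. The full grid has $J_0=\mu/K$, and the factors telescope.

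For the second design, the numbers $\lambda\cdot(1,K_1,K_1K_2,\dots)$ with $\lambda\in\Omega$ are $K$ consecutive integers. They are distinct modulo $M$, so $A^*A=MI$. ■

### B.8 Proposition 3

We follow the classical proof of Kronecker's theorem by Fejér kernels. Put $n=\mu^2$, and let $k_1,\dots,k_\mu$ be the first coordinates of the frequencies. With probability tending to one, there is no nontrivial integer relation $\sum_ja_jk_j=0$ with all $|a_j|\le n$. Indeed, for independent frequencies the failure probability is at most $(2n+1)^\mu/K_1\to0$, and independent frequencies are distinct with probability tending to one.

On this event, for any phases $\theta_j$, the function
$$\prod_{j=1}^\mu\ \sum_{|a|<n}\Big(1-\frac{|a|}n\Big)e^{ia(k_jx-\theta_j)}$$
is a probability density with respect to $dx/(2\pi)$. Under it, each $\cos(k_jx-\theta_j)$ has mean $1-1/n$. Some $x$ therefore satisfies $\sum_j|e^{ik_jx}-e^{i\theta_j}|^2\le2/\mu$.

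Using points $(x,0,\dots,0)$, approximate in this way each row of $(e^{2\pi imj/M})_{m\le M,\,j\le\mu}$. The resulting matrix $A$ differs from it by at most $\sqrt{2M/\mu}$ in norm. All singular values of $A$ are then $\sqrt M+O(1)$, so $J_0\to1/b$. Eq.(2) completes the proof. ■

## References

[1] M. Sugiyama and H. Ogawa, "Active learning for optimal generalization in trigonometric polynomial models," IEICE Trans. Fundamentals, vol. E84-A, no. 9, pp. 2319–2329, 2001.

[2] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," Linear Algebra Appl., vol. 422, pp. 349–359, 2007.

[3] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," SIAM J. Matrix Anal. Appl., vol. 34, pp. 1464–1499, 2013.

[4] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," Proc. SODA, 2019.

[5] G. Kozma, S. Nitzan, and A. Olevskii, "A set with no Riesz basis of exponentials," Rev. Mat. Iberoam., vol. 39, 2023.

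[6] F. Bartel, "Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities," arXiv:2608.25886, 2026.

[7] X. Huang, "A linear programming characterization of the density–stability trade-off for exponential frames," arXiv:2612.22017, 2026.

[8] B. Farrell, "Limiting empirical singular value distribution of restrictions of unitary matrices," arXiv:1003.1021, 2010.

[9] M. Haikin and R. Zamir, "Analog coding of a source with erasures," arXiv:1602.03498, 2016.

[10] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," IEEE Trans. Inf. Theory, vol. 63, no. 6, 2017.

[11] D. Jekel and S. Kunnawalkam Elayavalli, "Upgraded free independence phenomena for random unitaries," arXiv:2404.17114, 2024.

[12] R. Latała, "Estimates of moments and tails of Gaussian chaoses," Ann. Probab., vol. 34, pp. 2315–2331, 2006.

[13] I. Kuzborskij and C. Szepesvári, "Efron-Stein PAC-Bayesian inequalities," arXiv:1909.01931, 2019.

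[14] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," Statistica Sinica, vol. 18, pp. 425–442, 2008.

[15] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," Comm. Pure Appl. Math., vol. 61, pp. 1025–1045, 2008.

[16] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," Proc. SODA, 2016.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., vol. 12, pp. 389–434, 2012.
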